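\documentclass[preprint,11pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FSR}{\textsc{FSR}}

\begin{document}

\begin{frontmatter}

\title{A $(2+\eps)$-approximation for time-monotone moldable tasks on arbitrary Multi-Instance GPU hierarchies with free reconfiguration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Multi-Instance GPU (MIG) can be divided into isolated instances that form a hierarchy. Villarrubia, Costero, Igual and Olcoz formulated makespan minimization for moldable tasks on such devices. In their model a task never slows down on a larger instance, but its work may vary arbitrarily. Neglecting reconfiguration times, they obtained factors $7/4$ and $2$ for two particular hierarchies. We determine the approximability of this problem, also without reconfiguration times, when the hierarchy is arbitrary and part of the input. For every fixed $\eps>0$ we give a deterministic polynomial-time $(2+\eps)$-approximation, and we prove that every factor below $2$ is NP-hard, even with two levels and execution times in $\{1,2\}$. To our knowledge, no constant factor was known for general hierarchies. The usual area arguments cannot give one: we show that even the stronger assignment linear program has integrality gap $\Theta(\log^* N)$ on hierarchies with $N$ instances. Our algorithm, \FSR, has three phases. It enumerates a polynomial family of skeletons on the narrow top of the hierarchy, completes each skeleton with a linear program, and rounds the completion so that a whole root-to-leaf path, rather than each instance on it, pays for about one extra task.
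\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Context and motivation}

Many applications cannot keep a modern GPU busy. The Multi-Instance GPU (MIG) technology lets several of them share a device, each on its own isolated part, and lets idle parts be merged or split while the others keep running. A scheduler must then decide how large a part each task receives, which part it is, and when the task starts.

Villarrubia et al.~\cite{Villarrubia2025} cast these decisions as a moldable scheduling problem. With reconfiguration times neglected, their algorithm FAR has approximation factor $7/4$ on the NVIDIA A30 and $2$ on the A100/H100. They intend the approach for any device, present or future, whose instances are organized hierarchically. Their bounds, however, come from examining which slices can be idle in the specific trees of those models. This leaves open whether a hierarchical organization is by itself enough for a constant factor, and what the best factor is. We answer both questions.

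\subsection{Hierarchies and restrictions}

The hardware consists of \emph{slices}, and an \emph{instance} is a set of slices on which one task can run. We keep the three structural assumptions of~\cite{Villarrubia2025}. First, any two instances are disjoint or nested. Second, any collection of disjoint instances can be in use at once. Third, tasks are \emph{time-monotone}: a larger instance never increases the execution time. Nothing is assumed about the work of a task (size times execution time), since the measurements in~\cite{Villarrubia2025} show that superlinear speedups are common under MIG.

We place no restriction on the depth or degrees of the hierarchy, or on the number of different sizes. It may have several roots, so it can describe a cluster of devices with different partition rules.

\subsection{Why area arguments do not suffice}

The analysis of FAR, like that of Turek et al.~\cite{Turek92}, compares a schedule with the work per slice and with the longest task. On an irregular hierarchy these quantities count slices that a task cannot use. Consider one large instance next to many isolated slices, and $n$ tasks that take one time unit on the large instance and are very slow elsewhere. Both quantities can be at most $1$, while the optimum is $n$.

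A linear program that assigns tasks to individual instances handles this example, but a second difficulty remains. A task delays the entire subtree below its instance, so rounding errors made at nested instances add up. We will see that no constant bounds the resulting gap.

\subsection{Contributions}

All results concern independent, non-preemptive, time-monotone tasks with known execution times. As in the approximation analysis of~\cite{Villarrubia2025}, reconfiguration takes no time.

\begin{itemize}[itemsep=2pt]
\item We present \FSR\ (\emph{Family of Skeletons and Rounding}), a deterministic three-phase algorithm for arbitrary hierarchies. It is described in Section~\ref{sec:algorithm}.

\item We prove that, for every fixed $\eps>0$, \FSR\ gives a $(2+\eps)$-approximation in polynomial time. The best general guarantee that we can derive from earlier work is $O(\log N/\log\log N)$ for $N$ instances. The proof is completed in Section~\ref{sec:upper} (Theorem~\ref{th:main}).

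\item We prove that every factor below $2$ is NP-hard when the hierarchy is part of the input. The approximation threshold is therefore exactly $2$ unless $\mathrm P=\mathrm{NP}$. This is shown in Section~\ref{sec:hard} (Theorem~\ref{th:hard}).

\item We prove that the assignment linear program has integrality gap $\Theta(\log^* N)$, which explains why \FSR\ needs an enumeration phase. This is shown in Section~\ref{sec:gap} (Theorem~\ref{th:gap}).
\end{itemize}

These are results about the general model. The exponent in the running time of \FSR\ depends on $\eps$ and is large, and we do not improve on FAR for the particular devices that it targets.

\section{Scheduling problem}\label{sec:problem}

\subsection{Specification and notation}

\begin{description}[itemsep=2pt]
\item[Input:] A family of $N$ nonempty sets of slices, called instances, any two of which are disjoint or nested. A batch of tasks $1,\dots,n$, where task $j$ takes time $p_{jv}=t_j(|v|)\in\mathbb Q_{>0}\cup\{\infty\}$ on instance $v$. Each $t_j$ is non-increasing and is finite on the largest size.
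\item[Goal:] Choose an instance and a start time for each task so as to minimize the makespan $\omega$. The optimum is denoted by $\omega^\star$.
\item[Constraints:] Tasks run without interruption, and tasks on intersecting instances do not overlap in time.
\end{description}

The instances are the \emph{nodes} of a forest under inclusion, with the roots at the top. Let $P(v)$ consist of $v$ and its ancestors. An \emph{antichain} is a set of nodes none of which is an ancestor of another. The forest \emph{induced} on a set of nodes is the one with the inherited ancestor relation.

Number the nodes $v_1\prec\dots\prec v_N$ by non-increasing size. Then:
\begin{enumerate}[label=(O\arabic*),leftmargin=3.5em,itemsep=0pt]
\item every node precedes its descendants;
\item $u\preceq v$ implies $p_{ju}\le p_{jv}$ for every task $j$.
\end{enumerate}
The algorithm uses only these two properties. It thus also applies to devices of different speeds, provided that one ranking of all instances satisfies them.

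A \emph{prefix} is a set $\{v_1,\dots,v_i\}$. By (O1) it contains the ancestors of its nodes. Its \emph{leaves} are its nodes without a child in the prefix, and they form an antichain. Extending a prefix by one node increases its number of leaves by $0$ or $1$.

\subsection{Related work}

Moldable scheduling is well understood on identical processors, for general execution times~\cite{Turek92,Jansen2010} and under monotone work~\cite{Jansen2018}, including the case of contiguous allocations~\cite{Jansen2010,Edler2026}. In these models any set, or any interval, of the chosen size is available to a task. Fotakis et al.~\cite{Fotakis2019} give constant factors for machines of different speeds, assuming monotone work and allowing arbitrary sets of machines. For MIG, besides~\cite{Villarrubia2025}, there are heuristic and learning-based schedulers for existing devices~\cite{Tan2021,Li2022,Lipe2026}.

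When no two instances are nested, our problem is that of the ordered unrelated machines of Hassidim et al.~\cite{Hassidim2012}. The roundings of Lenstra et al.~\cite{Lenstra1990} and of Shmoys and Tardos~\cite{Shmoys1993} then give factor $2$ by adding one task to each machine. In a hierarchy they may add one task at every node of a path. Randomized rounding~\cite{Raghavan1987} avoids the dependence on the depth and gives $O(\log N/\log\log N)$. For the related problem of choosing one interval per job so as to minimize the maximum overlap, Chuzhoy and Naor~\cite{Chuzhoy2006} proved super-constant hardness. Conflicts between overlapping resources can therefore rule out a constant factor.

The closest techniques come from fire containment on trees, where nodes are selected under budgets per level so as to cover all leaves. Chalermsook and Chuzhoy~\cite{Chalermsook2010} found an integrality gap of $\Theta(\log^* N)$ for that problem. Adjiashvili et al.~\cite{Adjiashvili2016} overcame it, and Blauth et al.~\cite{Blauth2025} reached the optimal factor. From these works we take the geometric grouping of levels, the plan of enumerating near the root and rounding a linear program elsewhere, and the count of loose vertices used in Lemma~\ref{lem:antichain}. Our problem differs in that we pack tasks of different lengths, many of which may share a path, and the length and level of each task are themselves decisions. Lemmas~\ref{lem:feasible}, \ref{lem:select} and~\ref{lem:reserve} deal with these differences.

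We also use the bin packing device of placing one group of items in the space of the preceding group~\cite{Vega1981}. The rescaling by the remaining budget in Lemma~\ref{lem:select} is similar in spirit to re-solving policies in revenue management~\cite{Jasin2012}.

\subsection{Loads, slots and strips}

A \emph{fractional assignment} is a vector $x=(x_{jv})\ge0$, indexed by the pairs of finite time, with $\sum_v x_{jv}\le1$ for all $j$. It is \emph{complete} if equality holds for all $j$. It \emph{uses} the time $p_{jv}$ if $x_{jv}>0$, and its \emph{support} is the set of nodes $v$ with some $x_{jv}>0$. Its \emph{load} and \emph{volume} are
\[
L_x(v)=\sum_{u\in P(v)}\sum_j p_{ju}x_{ju},\qquad \vol(x)=\sum_{u}\sum_j p_{ju}x_{ju}.
\]
A prefix is covered by the paths to its leaves. Hence
\begin{equation}\label{eq:volume}
\vol(x)\le hw\quad\text{if $L_x\le h$ and $x$ is supported on a prefix with $w$ leaves.}
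\end{equation}

A \emph{slot} $(v,q)$ is a reservation of length $q$ at node $v$. Task $j$ \emph{fits} it if $p_{jv}\le q$. For a multiset $S$ of slots, $L_S(v)$ is the total length of its slots on $P(v)$. We say that $S$ \emph{hosts} $d\in[0,1]^n$ if there are numbers $w_{js}\ge0$, positive only when $j$ fits $s\in S$, with $\sum_s w_{js}=d_j$ for all $j$ and $\sum_j w_{js}\le1$ for all $s$. It hosts $x$ if it hosts the vector $d_j=\sum_v x_{jv}$. If $S$ hosts $x$ and $S'$ hosts $x'$, then the multiset union $S\uplus S'$ hosts $x+x'$.

\begin{lemma}\label{lem:schedule}
There is a complete integral assignment with all loads at most $\omega^\star$. Conversely, from a multiset $S$ that hosts $(1,\dots,1)$ one can compute in polynomial time a schedule of makespan at most $\max_v L_S(v)$.
\end{lemma}

\begin{proof}
In any schedule the tasks on $P(v)$ share the slices of $v$ and so run one after another. This gives the first claim. For the second, integrality of bipartite matching gives each task its own slot in which it fits. Run the tasks of each node consecutively, starting when those of all its ancestors have finished. Intersecting instances are nested, so the schedule is feasible.
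\end{proof}

The next lemma is the argument of Shmoys and Tardos~\cite{Shmoys1993} for one machine.

\begin{lemma}\label{lem:single}
Let $x$ be supported on nodes $v\succeq u$ and use only times at most $\pi$. Then one can compute slots at $u$, of total length at most $\vol(x)+\pi$, that host $x$.
\end{lemma}

\begin{proof}
Move all fractions to $u$, which by (O2) increases no time. Sort them by non-increasing time and cut them into groups of total fraction $1$, except that the last group may be smaller. Give each group a slot as long as its largest time. The first slot has length at most $\pi$, and each later slot is no longer than the volume of the preceding group.
\end{proof}

Finally, we can cut $x$ into \emph{strips} of thickness $\sigma$. At each node $v$, lay out the amounts $p_{jv}x_{jv}$ consecutively in the time interval that starts at the load of the parent of $v$ (at $0$ for a root) and ends at $L_x(v)$. Cutting at the multiples of $\sigma$ writes $x$ as a sum of fractional assignments. Each of them has load at most $\sigma$ everywhere, and $P(v)$ meets the supports of at most $L_x(v)/\sigma+1$ of them.

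\section{\FSR: Family of Skeletons and Rounding}\label{sec:algorithm}

Fix $\eps\le1/10$ with $1/\eps$ an integer. In this section the constants hidden by $O(\cdot)$ depend only on $\eps$. The algorithm tries several target makespans, and we describe it with the times scaled so that the target is $1$. Phase~1 lists possible sets of slots for the long tasks near the top of the hierarchy. Phase~2 completes each of them fractionally. Phase~3 converts the fractional part into slots.

\subsection{Phase 1: Generating a family of skeletons}

We measure the top of the hierarchy by its number of leaves. A prefix with few leaves has few essentially different arrangements of long tasks. A prefix with many leaves has room for the tasks that a rounding of the later nodes leaves out. The two properties hold together at $\Theta(\log n)$ leaves.

Let $\rho(z)=C\lceil\log_2(2+z)\rceil$, where the integer $C=C(\eps)$ is given by Lemma~\ref{lem:reserve}. Let $W$ be the least integer with $W\ge2\rho(n)$ and $W\ge 2\rho(W)/\eps$, and put
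\[
K=\frac{2\rho(W)}{\eps},\qquad \tau=\frac{\eps^2}{K},\qquad
\Lambda=\frac{K^2+W}{\eps^2},\qquad W'=\frac{4\Lambda}{\eps},\qquad \Delta=\frac4{\eps^2}.
\]
Then $W=O(\log(2+n))$, $K=O(\log W)$, and $\Lambda,W'=O(W)$. Append to the order $W'$ isolated dummy nodes on which all times are infinite. Let
$Q_0\subseteq Q_1\subseteq Q_2$ be the shortest prefixes with $K$, $W$ and $W'$ leaves, respectively.

A pair $(j,v)$ is \emph{large} if $v\in Q_0$ and $p_{jv}>\tau$, or if $v\in Q_1\setminus Q_0$ and $p_{jv}>\eps^2$. A task $j$ is \emph{critical} if $p_{jv_1}>\eps/\Lambda$ and its time on the last node of $Q_2$ exceeds $1$. A schedule of makespan at most $1$ runs every critical task inside $Q_2$, for more than $\eps/\Lambda$ time. By~\eqref{eq:volume} there are then at most $W'\Lambda/\eps=O(W^2)$ critical tasks. If there are more, the target is discarded.

Let $\theta(j,q)$ be the last node $v$ with $p_{jv}\le q$. For a leaf $a$ of $Q_1$ and a node $\theta$, let $a[\theta]$ be the lowest node $v\in P(a)$ with $v\preceq\theta$. Choices below for which these nodes do not exist are ignored. The \emph{breakpoints} of an integer $M\ge0$ are defined by
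\[
m_0=0,\qquad m_{b+1}=\min\{M,\ m_b+1+\lfloor m_b/\Delta\rfloor\},
\]
until $M$ is reached.

A \emph{skeleton} is a pair $(S,D)$ of multisets of slots obtained from the following choices.
\begin{description}[itemsep=2pt]
\item[Individual slots:] $S$ receives at most $K^2/\eps^2$ slots of the form $(a[\theta(j,q)],q)$, where $j$ is critical, $q\le1$ is a positive multiple of $\eps\tau$, and $a$ is a leaf of $Q_1$.
\item[Grouped slots:] For each positive multiple $q\le1$ of $\eps^3$, choose an integer $0\le M\le W/\eps^2$. For each of its breakpoints $m_b$ with $b\ge1$, choose one critical task $j_b$ and a multiset of $m_b-m_{b-1}$ leaves of $Q_1$. For each leaf $a$ in this multiset, $S$ receives the slot $(a[\theta(j_b,q)],q)$.
\item[Duplicates:] $D$ is a sub-multiset of $S$. A node $v$ is \emph{clear} if $L_D(v)=0$, and at least $W/2$ leaves of $Q_1$ must be clear.
\end{description}
The skeleton reserves $S\uplus D$, so the slots of $D$ are reserved twice. All these slots lie in $Q_1$.

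\begin{lemma}\label{lem:count}
There are $2^{O(W)}$ skeletons, and they can be listed in polynomial time.
\end{lemma}

\begin{proof}
An individual slot has $W^{O(1)}$ descriptions. The individual slots together therefore have $2^{O(K^2\log W)}=2^{O(W)}$ descriptions.

There are $O(1)$ lengths of grouped slots, and $O(W)$ values of $M$ for each. Fix $q$ and $M$. Except in the last step we have $m_{b+1}\ge(1+1/\Delta)m_b$. So there are $O(\log W)$ breakpoints, and $\sum_b\sqrt{m_b}=O(\sqrt W)$. The tasks $j_b$ can be chosen in $2^{O(\log^2W)}$ ways. The number of multisets of $g$ leaves is at most
\[
\binom{W+g}{g}=\sum_i\binom Wi\binom gi\le\sum_i\frac{(Wg)^i}{(i!)^2}\le e^{2\sqrt{Wg}}.
\]
The product of these bounds over all breakpoints is at most $\exp\big(2\sqrt W\sum_b\sqrt{m_b}\big)=2^{O(W)}$.

Finally, $|S|=O(W)$, so $D$ has $2^{O(W)}$ possibilities. Since $W=O(\log(2+n))$, the total is polynomial.
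\end{proof}

\subsection{Phase 2: Fractional completion}

Fix a skeleton $(S,D)$. A pair $(j,v)$ is \emph{admissible} if $v\in Q_1$ and the pair is not large, or if
\begin{equation}\label{eq:admissible}
v\notin Q_1\quad\text{and}\quad p_{jv}\le\min\{1,\ 1+\eps-L_D(v)\}.
\end{equation}
Phase~2 solves the following linear program, $\mathrm{LP}(S,D)$. It has a variable $x_{jv}\ge0$ for each admissible pair, and a variable $w_{js}\ge0$ whenever $j$ fits $s\in S\uplus D$:
\begin{align}
\textstyle\sum_v x_{jv}+\sum_s w_{js}&=1 &&\text{for every task } j,\label{eq:lp1}\\
\textstyle\sum_j w_{js}&\le1 &&\text{for every } s\in S\uplus D,\label{eq:lp2}\\
L_S(v)+L_x(v)&\le1+3\eps &&\text{for every node } v.\label{eq:lp3}
\end{align}
Constraint~\eqref{eq:lp3} omits two costs: the duplicates, and the extra task that Phase~3 may add to a path. Each can be close to $1$. Condition~\eqref{eq:admissible} will ensure that their sum is at most $1+\eps$.

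\begin{lemma}\label{lem:feasible}
If $\omega^\star\le1$, then $\mathrm{LP}(S,D)$ is feasible for some skeleton.
\end{lemma}

\begin{proof}
Let $j\mapsto\alpha(j)$ be an integral assignment with loads at most $1$. Call $j$ large if $(j,\alpha(j))$ is large. By~\eqref{eq:volume}, at most $K/\tau=K^2/\eps^2$ large tasks lie in $Q_0$ and at most $W/\eps^2$ lie in $Q_1\setminus Q_0$. In total there are at most $\Lambda$.

\smallskip\noindent\textbf{Slots.}
Each large critical task $j$ contributes one slot to $S$. Choose a leaf $a_j$ of $Q_1$ with $\alpha(j)\in P(a_j)$. Let $q_j$ be $p_{j\alpha(j)}$ rounded up to a multiple of $\eps\tau$ if $\alpha(j)\in Q_0$, and to a multiple of $\eps^3$ otherwise. Then $q_j\le1$ and $q_j\le(1+\eps)p_{j\alpha(j)}$. The node $\theta_j=\theta(j,q_j)$ satisfies $\theta_j\succeq\alpha(j)$.

If $\alpha(j)\in Q_0$, then $j$ contributes the individual slot $(a_j[\theta_j],q_j)$, which it fits. The other large critical tasks are treated separately for each length $q$. Number those with $q_j=q$ as $1,\dots,M$, so that $\theta_1\preceq\dots\preceq\theta_M$. Task $i$ with $m_{b-1}<i\le m_b$ contributes the grouped slot $(a_i[\theta_{m_b}],q)$.

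The slot contributed by $j$ always lies at $\alpha(j)$ or below it. So if it lies on $P(v)$, then $\alpha(j)\in P(v)$. It follows that every path $P(v)$ carries fewer than $1/\eps^2$ grouped slots, and that
\begin{equation}\label{eq:LS}
L_S(v)\le(1+\eps)\sum_{\substack{j\text{ large and critical}\\ \alpha(j)\in P(v)}}p_{j\alpha(j)}.
\end{equation}

\smallskip\noindent\textbf{Duplicates.}
Choose a residue modulo $\Delta$ uniformly at random. For every length, put into $D$ the grouped slots whose number $i$ has that residue. A given node fails to be clear with probability less than $1/(\eps^2\Delta)=1/4$. By Markov's inequality, more than half of the leaves of $Q_1$ fail with probability less than $1/2$, and the same holds for $Q_2$. Fix a residue for which at least half of the leaves of each of these two prefixes are clear. Then $(S,D)$ is a skeleton.

Consider task $m$ among the tasks $1,\dots,M$ of length $q$, and let $m_b$ be the largest breakpoint not exceeding $m$. The slots numbered $1,\dots,m_b$ lie at nodes $v\preceq\theta_{m_b}\preceq\theta_m$, so task $m$ fits them and their duplicates. These are at least $m_b+\lfloor m_b/\Delta\rfloor\ge m$ slots. Taking $m=1,\dots,M$ in turn, we can therefore give each task its own slot. Together with the individual slots, this defines $w$ for all large critical tasks.

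\smallskip\noindent\textbf{Large tasks that are not critical.}
Those with $p_{jv_1}\le\eps/\Lambda$ are assigned to $v_1$. This is admissible because $\eps/\Lambda\le\tau$, and it adds at most $\eps$ to any load.

The rest have time at most $1$ on every node of $Q_2$. Spread each of them evenly over the clear leaves of $Q_2$ outside $Q_1$. There are at least $W'/2-W\ge\Lambda/\eps$ such leaves, and~\eqref{eq:admissible} holds at each. Every such leaf receives volume at most $\eps$. They form an antichain, so this also adds at most $\eps$ to any load.

\smallskip\noindent\textbf{Remaining tasks.}
Each remaining task $j$ stays at $v=\alpha(j)$. If $v\in Q_1$, the pair is admissible because it is not large. If $v\notin Q_1$, then $p_{jv}\le1$, and~\eqref{eq:LS} gives
\[
L_D(v)\le L_S(v)\le(1+\eps)(1-p_{jv})\le1+\eps-p_{jv},
\]
so~\eqref{eq:admissible} holds. By~\eqref{eq:LS}, these tasks and $S$ together have load at most $1+\eps$. Adding the two contributions of $\eps$ proves~\eqref{eq:lp3}.
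\end{proof}

\subsection{Phase 3: Rounding the completion}

We first show how to select one antichain while preserving a few linear quantities. We then select tasks of different lengths using a constant number of antichains, and finally compensate for the small losses. Every construction in this subsection is deterministic and takes polynomial time for fixed $\eps$.

\medskip\noindent\textbf{Selecting an antichain.}
The first half of the following proof is the count of loose vertices in~\cite[Lemma~6]{Adjiashvili2016}. For a vector $\xi$ and a set $X$ of indices we write $\xi(X)=\sum_{e\in X}\xi_e$.

\begin{lemma}\label{lem:antichain}
Let $E$ be a forest and $\Gamma:\mathbb Q^E\to\mathbb Q^B$ a linear map. Let $\xi\ge0$ satisfy $\xi(P(e))\le1$ for all $e\in E$. One can compute an antichain $Z$ and a vector $r\ge0$ such that $r(E)\le2B$ and $\Gamma\xi=\Gamma(\one_Z+r)$.
\end{lemma}

\begin{proof}
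Compute a vertex $\zeta$ of the polytope
\[
\{\zeta\ge0:\ \Gamma\zeta=\Gamma\xi,\ \ \zeta(P(e))\le1\text{ for all }e\}.
\]
Call an element with $\zeta_e>0$ \emph{tight} if $\zeta(P(e))=1$, and \emph{loose} otherwise. The tight elements form an antichain. On the positive coordinates, any path constraint that holds with equality coincides with that of a tight element, namely the lowest positive element of the path. Since $\zeta$ is a vertex, the number of positive coordinates is at most $B$ plus the number of tight elements. So at most $B$ elements are loose. Put their values into $r$.

Let $\zeta'$ be the rest of $\zeta$. Compute a vertex of the polytope of vectors $\zeta''\in[0,1]^E$ that vanish outside the tight elements and satisfy $\Gamma\zeta''=\Gamma\zeta'$. It has at most $B$ fractional coordinates. Add these to $r$, and let $Z$ be the set of coordinates equal to $1$.
\end{proof}

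\noindent\textbf{Selecting elements of different lengths.}
In the next lemma, each path exceeds its bound by $\eps$ plus one length, whatever its depth. The total loss does not depend on the size of the forest.

\begin{lemma}\label{lem:select}
Let $E$ be a forest whose elements have lengths $q_e\in[\eps^2,1]$ and weights $y_e>0$, and are partitioned into $B$ sets called bands. For each tree $R$ of $E$, let $h_R\le3$ satisfy $\sum_{f\in P(e)}q_fy_f\le h_R$ for all $e\in R$. One can compute integers $z_e\ge0$ such that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\sum_{f\in P(e)}q_fz_f\le h_R+\eps+\max_{f\in R}q_f$ for every tree $R$ and every $e\in R$;
\item $\sum_b\big(y(b)-z(b)\big)^+\le24B/\eps^3$, where $b$ ranges over the bands and $t^+=\max\{t,0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=\eps^3/4$. Associate with $e$ the interval of length $q_ey_e$ that ends at $\sum_{f\in P(e)}q_fy_f$. Replace each element by a chain of copies, with the same length and band and sharing its weight, so that each interval lies in one strip $[(t-1)\gamma,t\gamma]$ with $1\le t\le3/\gamma$. We will select a set of copies, and $z_e$ will be the number of selected copies of $e$. From now on, elements are copies. Let $E_t$ be the set of elements in strip $t$. Strip numbers do not decrease down a path, and
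\begin{equation}\label{eq:thin}
\sum_{e\in E_t\cap P(f)}q_ey_e\le\gamma\qquad\text{for all $f$ and $t$.}
\end{equation}

Round $t=1,\dots,3/\gamma$ selects an antichain of $E_t$. For $f\in R$, let $H_f=h_R+\eps$, and let $\ell_t(f)$ be the total length of the elements of $P(f)$ selected before round $t$. For $f$ in strip $t$ or later, define
\[
\mu_t(f)=\frac{(H_f-\ell_t(f))^+}{H_f-(t-1)\gamma}.
\]
The denominator is at least $\eps$, so $\mu_t(f)\le4/\eps$. For each band $b$, define the potential
\[
\Phi_t(b)=\#\{\text{elements of $b$ selected before round $t$}\}+\sum_{t'\ge t}\ \sum_{f\in b\cap E_{t'}}\mu_t(f)\,y_f .
\]
It equals $y(b)$ before the first round and $z(b)$ after the last.

In round $t$, set $\xi_e=\mu_t(e)y_e$ for $e\in E_t$. By~\eqref{eq:thin}, the sum of $\xi$ along any path is at most $(4/\eps)\gamma/\eps^2=1$. Call an element $f$ of a later strip \emph{live} if $\ell_t(f)<H_f$. Later elements that are not live have $\mu_t(f)=\mu_{t+1}(f)=0$. For live $f$ and for each band $b$, define affine functions of $\zeta\in\mathbb Q^{E_t}$ by
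\[
g_f(\zeta)=\frac{H_f-\ell_t(f)-\sum_{e\in E_t\cap P(f)}q_e\zeta_e}{H_f-t\gamma},
\qquad
\Psi_b(\zeta)=\zeta(b\cap E_t)+\sum_{f\in b\text{ live}}y_f\,g_f(\zeta).
\]

Let $f$ be live and $e\in E_t\cap P(f)$. The elements of $P(f)$ selected so far lie in earlier strips, and hence above $e$. Thus $\ell_t(e)=\ell_t(f)$ and $\mu_t(e)=\mu_t(f)$. By~\eqref{eq:thin},
\[
g_f(\xi)\ge\frac{\mu_t(f)\big(H_f-(t-1)\gamma\big)-\mu_t(f)\gamma}{H_f-t\gamma}=\mu_t(f).
\]

Apply Lemma~\ref{lem:antichain} to the forest induced on $E_t$, with $\Gamma$ the linear part of $(\Psi_b)_b$, and select the resulting antichain $Z$. Each $g_f$ is non-increasing in every coordinate, so
\[
\Psi_b(\xi)=\Psi_b(\one_Z+r)\le\Psi_b(\one_Z)+r(b\cap E_t).
\]
Also $g_f(\one_Z)\le\mu_{t+1}(f)$. Therefore
\[
\Phi_t(b)-\Phi_{t+1}(b)\le\Psi_b(\xi)-\Psi_b(\one_Z)\le r(b\cap E_t).
\]
The right-hand sides are non-negative and sum to at most $2B$ over the bands. Summing over the $12/\eps^3$ rounds gives~(b).

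For~(a), consider the lowest selected element $e$ on a path, and let $t$ be its round. We may assume $\xi_e>0$, by applying Lemma~\ref{lem:antichain} only to the elements with positive $\xi$. Hence $\ell_t(e)<H_e$. The other selected elements of the path lie in strips at most $t$, and not in strip $t$ because $Z$ is an antichain. Their total length is thus $\ell_t(e)$, and the path carries less than $H_e+q_e$.
\end{proof}

\noindent\textbf{Recovering the loss.}
Time monotonicity lets us work with only logarithmically many bands. A logarithmic number of early, pairwise disjoint instances can then absorb the whole loss.

\begin{lemma}\label{lem:reserve}
There is an integer $C=C(\eps)$ with the following property. Let $x$ use only times at most $1$ and satisfy $L_x\le2$. Let $A$ be an antichain whose nodes strictly precede the whole support of $x$, with $|A|\ge C\log_2(2+\vol(x))$. Let $F$ be the forest induced on the union of $A$ and the support of $x$. For a tree $R$ of $F$, put
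\[
h_R=\max_{v\in R}L_x(v),\qquad
\pi_R=\begin{cases}1&\text{if the root of $R$ is in $A$,}\\ \text{the largest time used by $x$ in $R$}&\text{otherwise.}\end{cases}
\]
Then one can compute a multiset $S'$ of slots, located in $F$, that hosts $x$ and satisfies
\[
L_{S'}(v)\le h_R+\pi_R+9\eps\qquad\text{whenever $P(v)$ meets $R$.}
\]
\end{lemma}

Note that every node of $A$ is a root of $F$, and that a path $P(v)$ meets at most one tree of $F$.

\begin{proof}
\textbf{Classes.} Each pair with $x_{jv}>0$ becomes an element located at $v$. If $p_{jv}>\eps^2$, its length is $p_{jv}$ rounded up to a multiple of $\eps^3$ and its weight is $x_{jv}$. These elements are divided into classes by length. The pairs with $p_{jv}\le\eps^2$ form one further class, with length $\eps+\eps^2$ and weights $p_{jv}x_{jv}/\eps$. There are $c\le1+\eps^{-3}$ classes. Every element has weight at most $p_{jv}x_{jv}/\eps^2$, and the product of its length and weight is at most $(1+\eps)p_{jv}x_{jv}$. Moreover:
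\begin{quote}
$(*)$ Any portion of one class that has weight at most $1$ and lies on nodes $v\succeq u$ is hosted by slots at $u$ whose total length is at most the length of the class.
\end{quote}
For the class of short pairs this is Lemma~\ref{lem:single}, since the portion has volume at most $\eps$. For the other classes one slot suffices, by (O2).

\smallskip\noindent\textbf{Bands.} List each class in the order $\prec$ of its nodes. Splitting elements where needed, cut the list into consecutive bands of weights $1,\ 1+\eps,\ (1+\eps)^2,\dots$, of which the last may be incomplete. Now multiply all weights by $1+\eps$, and call the new weights $y$. At each node of $A$, add a \emph{reserve} element of length $1$ and weight $y=\eps$. The reserve elements form one more band. The number of bands is $B=O(\log(2+\vol(x)))$.

Replace each node of $F$ by a chain of its elements. Along any path of a tree $R$, the sum of length times weight is at most
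\[
(1+\eps)^2h_R+\eps\le h_R+6\eps\le3,
\]
and all lengths in $R$ are at most $\pi_R+2\eps$. Apply Lemma~\ref{lem:select}. By~(a), the selected elements on any path of $R$, counted with multiplicity, have total length at most $h_R+\pi_R+9\eps$. It remains to host $x$ within these lengths.

\smallskip\noindent\textbf{Shifting.} Let $\delta_b=(y(b)-z(b))^+$. If band $b'$ follows band $b$ in a class, then the original weight of $b'$ is at most $y(b)$, and no node of $b'$ precedes a node of $b$. By~$(*)$, the $z(b)$ elements selected in $b$ host all of $b'$ except for weight at most $\delta_b$.

In each class, what remains is the first band and these remainders. They have weight at most $1+\sum_b\delta_b$, where the sum is over the bands of the class. Divide them into at most $2+\sum_b\delta_b$ portions of weight at most $1$. By~$(*)$, any selected reserve element can host any one portion, since its node precedes the support of $x$ and every class has length at most $1$.

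At least $\eps|A|-\delta_{\mathrm{res}}$ reserve elements are selected, where $\delta_{\mathrm{res}}$ is the loss of the reserve band. By Lemma~\ref{lem:select}(b) they suffice if $\eps|A|\ge2c+24B/\eps^3$. This holds when $C$ is large enough.
\end{proof}

\noindent\textbf{Short tasks at the top.}
Lemma~\ref{lem:reserve} will handle the nodes outside $Q_1$. Inside $Q_1$ the admissible times are short, and we can preserve the load of every node up to $O(\eps)$.

\begin{lemma}\label{lem:short}
Let $L_x\le2$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $x$ is supported on $Q_0$ and uses only times at most $\tau$, one can compute $S_0$ that hosts $x$ with $L_{S_0}(v)\le L_x(v)+4\eps$ for all nodes $v$.
\item If $x$ is supported on $Q_1\setminus Q_0$ and uses only times at most $\eps^2$, one can compute $S_1$ that hosts $x$ with $L_{S_1}(v)\le L_x(v)+25\eps$ for all nodes $v$.
\end{enumerate}
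\end{lemma}

\begin{proof}
(a) Assign each node of $Q_0$ to a leaf of $Q_0$ at or below it. This partitions $Q_0$ into $K$ chains. Cut the restriction of $x$ to each chain into strips of thickness $\sigma=\eps/K$. A strip is supported on a chain, so its volume is at most $\sigma$. By Lemma~\ref{lem:single}, it is hosted at the highest node of its support by slots of total length at most $\sigma+\tau=(1+\eps)\sigma$. Summing over the chains, $P(v)$ meets the supports of at most $L_x(v)/\sigma+K$ strips. Hence
\[
L_{S_0}(v)\le(1+\eps)(L_x(v)+\eps)\le L_x(v)+4\eps.
\]

(b) Cut $x$ into at most $2/\eps$ strips of thickness $\eps$. Since $K=2\rho(W)/\eps$, we can give the strips pairwise disjoint sets $A_1,A_2,\dots$ of $\rho(W)$ leaves of $Q_0$ each. After dividing all times by $\eps$, a strip has loads at most $1$ and times at most $\eps$, and by~\eqref{eq:volume} its volume is at most $W$. Apply Lemma~\ref{lem:reserve} to strip $i$ with the antichain $A_i$, and scale back.

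A path $P(v)$ contains at most one leaf of $Q_0$, so it meets at most one set $A_i$. The corresponding strip contributes at most $\eps(2+9\eps)\le3\eps$. Any other strip contributes at most $\eps(1+10\eps)$, and contributes nothing unless $P(v)$ meets its support. Therefore
\[
L_{S_1}(v)\le(L_x(v)+\eps)(1+10\eps)+3\eps\le L_x(v)+25\eps.\qedhere
\]
\end{proof}

\subsection{Building the schedule}

Algorithm~\ref{alg:fsr} joins the three phases.

\begin{algorithm}[ht]
\caption{\FSR}\label{alg:fsr}
\DontPrintSemicolon
\KwData{Hierarchy, execution times and accuracy $\eps$}
\KwResult{A feasible schedule}
$T_0:=\max_j p_{jv_1}$\;
\For{$i=0,1,\dots,\lceil\log_{1+\eps}n\rceil$}{
Work with the original times divided by the target $T_0(1+\eps)^i$\;
\If{there are at most $W'\Lambda/\eps$ critical tasks}{
\ForEach{skeleton $(S,D)$ for which $\mathrm{LP}(S,D)$ is feasible}{
Compute a solution $(x,w)$\;
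Let $x^0,x^1,x^2$ be the parts of $x$ on $Q_0$, on $Q_1\setminus Q_0$, and outside $Q_1$\;
Host $x^0$ and $x^1$ by $S_0$ and $S_1$, using Lemma~\ref{lem:short}\;
Host $x^2$ by $S_2$, using Lemma~\ref{lem:reserve} with $A$ the set of clear leaves of $Q_1$\;
Schedule the tasks in $S\uplus D\uplus S_0\uplus S_1\uplus S_2$, using Lemma~\ref{lem:schedule}\;
}}}
\Return the schedule found with the least makespan in the original times\;
\end{algorithm}

The hypotheses of the lemmas hold. Constraint~\eqref{eq:lp3} gives $L_x\le2$, and admissibility gives the required bounds on the times. The nodes of $A$ precede the support of $x^2$. Since $\vol(x^2)\le n$, we have $|A|\ge W/2\ge\rho(n)\ge\rho(\vol(x^2))$. Finally, by~\eqref{eq:lp1} and~\eqref{eq:lp2}, the five multisets together host $(1,\dots,1)$.

\section{Approximation factor}\label{sec:factor}

\subsection{Factor of \FSR\ on an arbitrary hierarchy}\label{sec:upper}

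\begin{theorem}\label{th:main}
For every fixed $\eps>0$ there is a deterministic polynomial-time $(2+\eps)$-approximation for makespan minimization of independent time-monotone moldable tasks on an arbitrary hierarchy, without reconfiguration times.
\end{theorem}

\begin{proof}
The running time of Algorithm~\ref{alg:fsr} is polynomial by Lemma~\ref{lem:count}. We have $T_0\le\omega^\star\le nT_0$, so some target $T$ satisfies $\omega^\star\le T\le(1+\eps)\omega^\star$. This target is not discarded, and by Lemma~\ref{lem:feasible} one of its skeletons has a feasible program. We bound the load $L(v)$ of the resulting slots, in units of $T$.

Put $\beta(v)=L_S(v)+L_{x^0}(v)+L_{x^1}(v)$. By Lemma~\ref{lem:short},
\[
L(v)\le\beta(v)+L_D(v)+L_{S_2}(v)+29\eps.
\]
Let $F$ be the forest used for $x^2$ in Lemma~\ref{lem:reserve}. There are two cases.
\begin{enumerate}
\item $P(v)$ does not meet $F$.

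Then $L_{S_2}(v)=0$ and $L_D(v)\le L_S(v)\le\beta(v)\le1+3\eps$. Hence $L(v)\le2+35\eps$.

\item $P(v)$ meets a tree $R$ of $F$.

The root of $R$ is a leaf of $Q_1$ or lies outside $Q_1$, so none of its proper descendants is in $Q_1$. Since $S$, $D$, $x^0$ and $x^1$ lie in $Q_1$, both $\beta$ and $L_D$ are constant on $R\cup\{v\}$. Constraint~\eqref{eq:lp3} now gives
\[
h_R\le1+3\eps-\beta(v).
\]
We also have
\[
\pi_R\le1+\eps-L_D(v).
\]
Indeed, if the root is in $A$, then it is clear and $\pi_R=1$. Otherwise the inequality follows from~\eqref{eq:admissible}. Substituting both bounds into $L_{S_2}(v)\le h_R+\pi_R+9\eps$ gives $L(v)\le2+42\eps$.
\end{enumerate}
By Lemma~\ref{lem:schedule}, $\omega\le(2+42\eps)(1+\eps)\,\omega^\star\le(2+49\eps)\,\omega^\star$. Running the algorithm with a correspondingly smaller accuracy proves the theorem.
\end{proof}

As in~\cite{Villarrubia2025}, the guarantee extends to tasks that arrive over time and reveal their execution times on arrival. Whenever the current batch has finished, all waiting tasks form the next one. Shmoys et al.~\cite{Shmoys1995} showed that this rule at most doubles the factor of the offline algorithm. It therefore has competitive ratio $4+\eps$ on every hierarchy, again without reconfiguration times.

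\subsection{Hardness of every factor below 2}\label{sec:hard}

\begin{theorem}\label{th:hard}
When the hierarchy is part of the input, it is NP-hard to distinguish $\omega^\star=1$ from $\omega^\star\ge2$. This holds for time-monotone tasks with times in $\{1,2\}$, on hierarchies with two levels and polynomially many slices.
\end{theorem}

\begin{proof}
We reduce from Set Cover~\cite{Karp1972}. Given sets $X_1,\dots,X_s\subseteq\{1,\dots,u\}$ and $1\le k<s$, the question is whether $k$ of the sets cover all elements. For $1\le e\le u$, let $f_i(e)=e+1$ if $e\in X_i$, and $f_i(e)=e$ otherwise. Let $d(e)=ke+1$, and put $f_i(0)=d(0)=0$. These functions are non-decreasing.

Device $i$ has a root of size $M=(u+1)^2+1$. For each $e$ it has $f_i(e)-f_i(e-1)$ children of size $u+2-e$. These are at most $u+1$ children of size at most $u+1$, so they fit in the root. The remaining slices become children of size $1$. Thus device $i$ has exactly $f_i(e)$ children of size at least $u+2-e$.

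A task with \emph{requirement} $a$ takes time $1$ on sizes at least $a$ and time $2$ on smaller sizes. There are $s-k$ tasks with requirement $M$. For each $e$ there are $d(e)-d(e-1)$ tasks with requirement $u+2-e$.

Suppose that $k$ sets form a cover. Split their devices, and give the other roots to the tasks with requirement $M$. For each $e$, the split devices have at least $ke+1=d(e)$ children of size at least $u+2-e$. Taking the remaining tasks by non-increasing requirement, we can give each its own sufficiently large child. The makespan is $1$.

Conversely, in a schedule of makespan below $2$, the tasks use pairwise disjoint instances that meet their requirements. The tasks with requirement $M$ occupy $s-k$ roots. Let $I$ be the set of the other $k$ devices. Device $i$ contains at most $f_i(e)$ disjoint instances of size at least $u+2-e$. This includes the option of using its root, since $f_i(e)\ge1$. Hence $\sum_{i\in I}f_i(e)\ge ke+1$ for every $e$, which means that the sets indexed by $I$ form a cover.
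\end{proof}

\subsection{Gap of the fractional lower bound}\label{sec:gap}

Let $\omega_{\mathrm{LP}}$ be the least $T$ for which some complete fractional assignment uses only times at most $T$ and has all loads at most $T$. This is the assignment relaxation of~\cite{Lenstra1990}, with paths in place of machines.

It is at least as strong as the area bound. Given such an assignment, summing the loads over all slices shows that its work per slice is at most $T$. Give each task its size of least work among those with time at most $T$. Then both the work per slice and the longest time are at most $T$. By the next theorem, no constant multiple of these two quantities bounds the optimal makespan on all hierarchies.

\begin{theorem}\label{th:gap}
For time-monotone tasks on hierarchies with at most $N$ instances, the supremum of $\omega^\star/\omega_{\mathrm{LP}}$ is $\Theta(\log^*N)$, where $\log^*$ is the iterated logarithm.
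\end{theorem}

\begin{proof}
\textbf{Upper bound.} Scale the times so that $\omega_{\mathrm{LP}}=1$, let $x$ attain this value, and take $\eps=1/10$. Choose a constant $\bar w$ with $\rho(w)<w$ for all $w>\bar w$. Let $U_0$ be the whole forest and $w_0\le N$ its number of leaves. While $w_i>\bar w$, let $U_{i+1}\subset U_i$ be a prefix with $w_{i+1}=\rho(w_i)$ leaves. This stops after $O(\log^*N)$ steps.

By~\eqref{eq:volume}, the part of $x$ on $U_i\setminus U_{i+1}$ has volume at most $w_i$. Lemma~\ref{lem:reserve}, with $A$ the leaves of $U_{i+1}$, hosts it with loads at most $3$. The part on the last prefix has volume at most $\bar w$, and Lemma~\ref{lem:single} hosts it at $v_1$ with length at most $\bar w+1$. Lemma~\ref{lem:schedule} gives $\omega^\star=O(\log^*N)$.

\smallskip\noindent\textbf{Lower bound.} For $k\ge2$ we build a forest with $k$ levels, one group of nodes at a time, in breadth-first order. The first group consists of the roots. Each node in the first $k-1$ levels gets its own group of children. If $\nu$ nodes exist when group $g$ is created, the group has $k(k\nu+1)$ nodes and $k\nu+1$ tasks. These tasks take time $1$ on groups $1,\dots,g$ and time $k$ on later groups.

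Suppose that there are $G$ groups and $N'$ nodes in the end. Give the nodes of group $g$ size $(N')^{G-g}$. The children of any node then fit disjointly inside it, and all times are non-increasing functions of the size.

Spreading every task evenly over its own group puts volume $1/k$ on each node, so $\omega_{\mathrm{LP}}\le1$. Now suppose that a schedule has makespan below $k$. The tasks of group $g$ cannot use later groups, and at most $k\nu$ of them fit on the $\nu$ earlier nodes. So every group has an occupied node. Start at an occupied root and repeatedly move to an occupied child. This gives a path of load at least $k$, a contradiction. Hence $\omega^\star\ge k$.

Creating a group multiplies $\nu+1$ by at most $k^2+1$. If the first $i$ levels have $N_i$ nodes, then $N_1=k$ and $N_{i+1}+1\le(k^2+1)^{N_i}(N_i+1)$. So $N'$ is at most a tower of twos of height $O(k)$. For a given large $N$ we can therefore take $k=\Omega(\log^*N)$ with $N'\le N$.
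\end{proof}

\section{Conclusions}

Villarrubia et al.\ identified hierarchical instances and time monotonicity as the properties on which MIG scheduling can rely. We have shown that, when reconfiguration is free, these properties alone give a polynomial-time factor of $2+\eps$, and that no factor below $2$ is possible for general hierarchies unless $\mathrm P=\mathrm{NP}$. The factor that they obtained for the A100/H100 thus coincides with the threshold of the general model. Reaching it requires different methods, since both the area bound and the assignment relaxation can be arbitrarily far from the optimum.

We leave three questions open. The first is whether factor exactly $2$ can be attained in polynomial time. The second is whether a simple, fast algorithm has a constant factor on every hierarchy. The third is how the threshold for arbitrary hierarchies changes when instances take time to create and destroy.

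\end{document}
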